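# A Centroid Proof of Dunn's Necessary Conditions for Optimal Fuzzy k-Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Dunn's theorem on the minimizers of the fuzzy $k$-means criterion with squared memberships, for $N$ distinct points of a real inner product space and $1\le k\le N$. The theorem gives the membership functions of a minimizer, shows that none of them vanishes identically, and identifies the cluster centers as weighted means. The proof uses one fact twice: a weighted sum of squared distances is least at the centroid. Applied to the data, this fact locates the centers. Applied to two points of the real line, it determines the memberships. No derivative, multiplier or auxiliary inequality is needed, and data points that coincide with centers require no separate minimization. Dunn's fixed point and descent properties follow under the same assumptions.

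## 1. Introduction

Fuzzy partitioning methods are used throughout pattern recognition and data analysis [1], [2]. The best known of them originates with Dunn [3], who extended the $k$-means criterion to fuzzy partitions by weighting each squared distance with the square of a membership value. His principal result [3, Theorem 3] gives three conditions that every minimizer must satisfy when there are at least as many data points as clusters. They concern (a) the memberships, (b) the absence of empty clusters, and (c) the centers. Our objective is to prove all three by a single elementary device.

The proof in [3] has four separate arguments. For a data point distinct from all centers, it discards the inequality constraints, applies the Lagrange multiplier rule, and checks that the solution is admissible. Points that coincide with a center are treated separately. Empty clusters are excluded by relocating a center to produce a second minimizer. Finally, the centers are found by computing directional derivatives. Multipliers remain the usual approach [1], [4], although Kinjo and Lai [5] treat a related criterion by finding the point of a simplex nearest to the origin.

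The shortest proof we know from standard ingredients avoids calculus. It obtains (c) from the centroid identity recalled in Sect. 2 (cf. [2]). For (a), with $d_i$ the squared distances from a data point to the centers, it uses the Cauchy–Schwarz inequality
$$1\le\Big(\sum_i u_i^2d_i\Big)\Big(\sum_i 1/d_i\Big)$$
and its equality case. Alternatively, it completes the square about the known answer, as in the proof of Thomson's principle for resistor networks [6]. Either version solves two different minimization problems, and needs an additional case when some $d_i$ is zero.

Here we show that the argument for (c) already proves (a). Transferring membership between two clusters is a centroid problem for two masses on a line, and *the admissible transfers form exactly the segment between the masses*. The centroid is therefore always admissible, even when a mass or a membership is zero. The Cauchy–Schwarz step, its equality case and the separate minimization for zero distances all drop out. What remains is one lemma and a count.

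Several ingredients are due to others. The centroid identity is the classical parallel axis theorem of Huygens. The closest earlier idea is that of Klawonn and Höppner [7], who shift membership between two clusters and compare derivatives to obtain a balance condition. Ben-Israel and Iyigun [8] adopt such a condition, that membership times distance is the same for all clusters, as a working principle. The count that we use for (b) is essentially the one in [3, Theorem 4], where it serves a different purpose. Our contribution is to recognize the transfer, together with its constraints, as an instance of the centroid problem; we have not found this observation elsewhere. It relies on the membership exponent being 2, as in [3], and we make no claim about the other exponents considered in [1].

The lemma is proved in Sect. 2 and Dunn's theorem in Sect. 3. The consequences for his algorithm are derived in Sect. 4, and Sect. 5 gives small examples. None of the proofs depends on a result from the references.

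## 2. Weighted Centroids

**Lemma.** Let $p_1,\dots,p_n$ be points, not necessarily distinct, of a convex subset $C$ of a real inner product space, and let $m_1,\dots,m_n\ge0$. If $z\in C$ minimizes
$$f(y)=\sum_{s=1}^n m_s\|p_s-y\|^2$$
over $C$, then
$$\sum_{s=1}^n m_s(p_s-z)=0. \tag{1}$$

*Proof.* This is trivial if all the masses $m_s$ vanish. Otherwise put $M=\sum_s m_s>0$. The centroid $c=M^{-1}\sum_s m_sp_s$ lies in $C$ and satisfies $\sum_s m_s(p_s-c)=0$. Hence the cross terms cancel on expanding $\|(p_s-c)+(c-y)\|^2$, and
$$f(y)=f(c)+M\|y-c\|^2\quad\text{for all } y. \tag{2}$$
Since $f(z)\le f(c)$, we have $z=c$, which gives (1). QED

## 3. The Fuzzy k-Means Least Square Approximation Problem

Let $X$ be a set of $N$ points in a real inner product space, let $\mathcal L$ be its linear span, and let $1\le k\le N$. The class of fuzzy $k$-partitions of $X$ is
$$\mathcal P_f(k)=\Big\{u:X\to R^k \;\Big|\; u_i(x)\ge0,\ \ \sum_{i=1}^k u_i(x)=1\ \text{ for all } x\in X\Big\}.$$
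For a $k$-tuple of centers $v=(v_1,\dots,v_k)\in\mathcal L^k$, write $d_i(x)=\|x-v_i\|^2$. Dunn's criterion is
$$J_2(u,v)=\sum_{i=1}^k\sum_{x\in X}u_i(x)^2\,d_i(x).$$

**Fuzzy k-Means Problem.** Minimize $J_2$ over $\mathcal P_f(k)\times\mathcal L^k$.

The following is Theorem 3 of [3], with its hypotheses and conclusions unchanged.

**Theorem 1.** Let $1\le k\le N$. Every solution $(u,v)$ of this problem has the following properties.

**a.** Given $x\in X$, put $I=\{i\mid v_i=x\}$.

*Case 1.* If $I$ is empty, then
$$u_i(x)=\frac{1/\|x-v_i\|^2}{\sum_{j=1}^k 1/\|x-v_j\|^2},\qquad 1\le i\le k. \tag{3}$$

*Case 2.* If $I$ is not empty, then $u_i(x)=0$ for $i\notin I$, and $\sum_{i\in I}u_i(x)=1$. In particular, $u_i(x)=1$ when $I=\{i\}$.

**b.** None of the functions $u_1,\dots,u_k$ vanishes identically on $X$.

**c.** The centers are
$$v_i=\frac{\sum_{x\in X}u_i(x)^2\,x}{\sum_{x\in X}u_i(x)^2},\qquad 1\le i\le k. \tag{4}$$

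*Proof.* First vary $v_i$ alone. The Lemma, with $C=\mathcal L$ and a mass $u_i(x)^2$ at each $x\in X$, gives
$$\sum_{x\in X}u_i(x)^2\,(x-v_i)=0. \tag{5}$$

Next fix $x$ and $i\ne j$, and replace $u_i(x),u_j(x)$ by $u_i(x)-t,\ u_j(x)+t$. The result is a fuzzy partition for every $t$ in $C=[-u_j(x),\,u_i(x)]$. The two affected terms of $J_2$ are
$$d_i(x)\big(u_i(x)-t\big)^2+d_j(x)\big(-u_j(x)-t\big)^2,$$
and their sum is least over $C$ at $t=0$. The Lemma, with masses $d_i(x)$ and $d_j(x)$ at the endpoints $u_i(x)$ and $-u_j(x)$ of $C$, gives
$$u_i(x)\,d_i(x)=u_j(x)\,d_j(x). \tag{6}$$

The three conclusions are now read off, using $\sum_i u_i(x)=1$.

a) If no $d_j(x)$ is zero, (6) says that $u_i(x)$ is proportional to $1/d_i(x)$, which is (3). If some $d_j(x)$ is zero, (6) says that $u_i(x)=0$ whenever $d_i(x)\ne0$, which is Case 2.

b) Given $i$, there is an $x\in X$ different from all $v_j$ with $j\ne i$, because $N>k-1$. If $u_i(x)$ were zero, (6) would make every $u_j(x)$ zero, which is impossible.

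c) By b), we may divide (5) by $\sum_x u_i(x)^2$. QED

**Corollary 1.** At a solution, every center lies in the convex hull of $X$. If $k\ge2$, there are at least $N-k$ points $x\in X$ at which $0<u_i(x)<1$ for all $i$.

*Proof.* The first statement follows from (4). The second follows from (3), since at most $k$ data points are centers. QED

## 4. Fixed Points and the Descent Property

Dunn's algorithm alternates between the two halves of Theorem 1. Following [3], let $\mathcal T_2$ be the class of maps $T:\mathcal P_f(k)\to\mathcal P_f(k)$ with this property: to each $u$ there is associated a $v\in\mathcal L^k$ such that $(u,v)$ satisfies (5) for all $i$, and $(T(u),v)$ satisfies condition a.

**Corollary 2.** The class $\mathcal T_2$ is not empty. If $(u,v)$ solves the problem of Sect. 3, then $u$ is a fixed point of some $T\in\mathcal T_2$.

*Proof.* For any partition, (5) can be solved by using (4) when the denominator is positive and taking $v_i=0$ otherwise. For any centers, some partition satisfies condition a. Making these choices for each partition defines a member of $\mathcal T_2$. At an optimal $u$, Theorem 1 allows us to choose the centers $v$ and the image $T(u)=u$. QED

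The next result contains Theorems 4 and 5 of [3].

**Theorem 2.** Let $1\le k\le N$, $T\in\mathcal T_2$ and $u^{(0)}\in\mathcal P_f(k)$. Put $u^{(m+1)}=T(u^{(m)})$, and let $v^{(m)}$ be the centers associated with $u^{(m)}$. Then for every $m\ge0$, no component of $u^{(m+1)}$ vanishes identically, and
$$J_2(u^{(m+1)},v^{(m+1)})\le J_2(u^{(m+1)},v^{(m)})\le J_2(u^{(m)},v^{(m)}). \tag{7}$$

*Proof.* Condition a implies (6), since the products $u_i(x)d_i(x)$ are independent of $i$ in Case 1 and are all zero in Case 2. The proof of b) used only (6) and $k\le N$, so it applies to the pair $(u^{(m+1)},v^{(m)})$. Thus no component of $u^{(m+1)}$ vanishes identically. By (5), $v_i^{(m+1)}$ is then the centroid of the masses $u_i^{(m+1)}(x)^2$, and (2) gives the first inequality in (7).

For fixed $v$, the continuous function $J_2(\cdot,v)$ attains its minimum on the compact set $\mathcal P_f(k)$. The derivation of (6) varied only the memberships, so a minimizer satisfies condition a. All partitions satisfying condition a for this $v$ have the same cost, because $u(x)$ is determined in Case 1 and $x$ contributes zero in Case 2. Hence all of them are minimizers. Taking $v=v^{(m)}$ gives the second inequality. QED

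## 5. Numerical Examples

Table 1 illustrates the transfer used to prove (6), for one data point and two clusters. The optimal transfer is the centroid
$$t=\frac{d_1u_1-d_2u_2}{d_1+d_2},$$
and by (2) it lowers the cost by $(d_1+d_2)t^2$. The second row has a zero membership and the third has a zero distance. The same calculation covers all three rows.

**TABLE 1.** Optimal transfers for one data point.

| $(d_1,d_2)$ | $(u_1,u_2)$ | $t$ | $(u_1-t,\ u_2+t)$ | Cost before | Cost after |
|---|---|---|---|---|---|
| $(1,4)$ | $(1/2,\,1/2)$ | $-3/10$ | $(4/5,\,1/5)$ | $5/4$ | $4/5$ |
| $(1,4)$ | $(0,\,1)$ | $-4/5$ | $(4/5,\,1/5)$ | $4$ | $4/5$ |
| $(0,4)$ | $(1/2,\,1/2)$ | $-1/2$ | $(1,\,0)$ | $1$ | $0$ |

The set $X=\{-1,1\}\subset R^1$ shows the limits of Theorem 1. For $k=2$, the choice $v=(0,0)$ and $u_1=u_2\equiv1/2$ satisfies a, b and c with $J_2=1$, whereas the minimum is $0$. The conditions are therefore not sufficient for optimality. For $k=3$, take $v=(-1,1,0)$ and assign each point wholly to the center that coincides with it. This is optimal and has $u_3\equiv0$, so the assumption $k\le N$, also made in [3], cannot be dropped.
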